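\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\std}{\mathcal R^{\mathrm{std}}}
\newcommand{\adv}{\mathcal R^{\mathrm{adv}}_\alpha}
\newcommand{\err}{\mathcal E}
\newcommand{\osc}{\mathrm{Osc}_\alpha}
\newcommand{\ak}{\mathsf a_k}
\newcommand{\rk}{\mathsf r_k}
\newcommand{\cP}{\mathcal P}
\newcommand{\tO}{\tilde O}
\newcommand{\tr}{\operatorname{tr}}

\title{The Adversarial Harm of Overfitting Survives Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao and Zhang showed that linear models and linearized networks which interpolate noisy labels can have vanishing standard risk and exploding adversarial risk, even when the target is robust. We prove that this vulnerability persists in two-layer ReLU networks with learned features and unlimited width. Consider $n=d^\kappa$ samples from a Gaussian mixture in dimension $d$, with any non-integer $\kappa>1$ and noise variance $\sigma^2$. We show that (i) every interpolating network whose norm is within a fixed factor $1+c$ of the minimum has adversarial risk at least $\sigma^2\alpha^2n/d^{\lfloor\kappa\rfloor}$, up to logarithms, at every budget $\alpha\le1$; (ii) the same bound holds for every global minimizer of the loss with weight decay, whatever its strength, once the training error is a constant fraction below the noise level. The cause is the preference for small weights: a robust interpolator exists, and its norm is larger by only a polylogarithmic factor. The proof compares the ground state energies of two spherical spin glasses. One describes how cheaply noise can be fitted, and the other limits how cheaply it can be fitted robustly.
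\end{abstract}

\section{Introduction}

A model can fit noisy labels exactly and still predict well, a phenomenon known as benign overfitting \cite{BLLT}. Hao and Zhang \cite{HZ} identified a hidden cost. In linear regression, and in a two-layer neural tangent kernel (NTK) model with more input dimensions than samples, the part of the predictor that absorbs the noise is small but very steep. An adversary who moves the test input slightly can therefore cause a large error, although the ground truth is robust.

Their aim was to explain the fragility of neural networks, but both of their models have fixed features. A network that learns its features has far more freedom in where it stores the noise. With enough neurons it can store each label in a narrow bump that no test point comes near. Lower bounds based on the number of parameters \cite{BS} then say nothing, and no lower bound holds for all interpolators \cite{PS}. So the question is which interpolator a learning rule selects. Does a wide network with small weights store noise in a robust way?

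We show that it does not. We study the minimum-norm two-layer ReLU network and its version with weight decay. Both layers are optimized, and the sample size is an arbitrary non-integer power $d^\kappa$ with $\kappa>1$. These estimators are the counterparts, with learned features, of the ridgeless and ridge estimators of \cite{HZ}.

\paragraph{Main contribution.} Let $k=\lceil\kappa\rceil$.
\begin{itemize}
\item Every interpolator of nearly minimal norm has adversarial risk at least $\sigma^2\alpha^2n/d^{k-1}$, up to logarithms. The risk thus diverges under perturbations whose relative size tends to zero polynomially. For $1<\kappa<2$, ``nearly minimal'' allows an excess of $32\%$.
\item No strength of weight decay resolves the conflict. A global minimizer either leaves the noise unfitted or obeys the same lower bound.
\item Some of these vulnerable interpolators overfit benignly. At a polylogarithmically larger norm, there is an interpolator that is both benign and robust.
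\end{itemize}
Two technical points drive the analysis.
\begin{itemize}
\item We prove one inequality that ties together the training error, the norm and the adversarial sensitivity of \emph{every} network. It shows that a robust network must absorb the noise through its Hermite components of degree above $k$.
\item We show that using degree $k$ as well is cheaper by a constant factor. Both costs have order $\sqrt n$, so bounds up to unspecified constants cannot separate them. We separate them with the formula for the ground state energy of a spherical spin glass.
\end{itemize}

\section{Related works}

\paragraph{Implicit bias.}
Weight decay in a wide two-layer ReLU network amounts to a penalty on the variation norm \cite{Bach,SESS}, and mean-field gradient flow can reach the global minimizers of such problems \cite{CB}. Vardi, Yehudai and Shamir \cite{VYS} showed that margin maximization gives networks that are non-robust at nearly orthogonal training points. Frei et al.\ \cite{FVBS} and Li et al.\ \cite{LPLL} proved non-robustness at test points for data with many nearly orthogonal clusters. There the cause is averaging over clusters. Here it is label noise, and a single cluster suffices.

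\paragraph{Benign overfitting.}
For kernel methods with $n=d^\kappa$, the role of the polynomial degree was established in \cite{GMMM}. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} showed that approximately memorizing random labels takes total weight $\sqrt n$, up to logarithms. Our Appendix~\ref{app:aux} follows their strategy of building polynomials from random neurons and iterating on the residual. Montanari and Urbani \cite{MU} studied overfitting in wide networks with dynamical mean field methods from spin glass physics. Our Lemma~\ref{lem:chaos} is inspired by the theory of disorder chaos \cite{Cha14} and by low-degree expansions under rotation invariance \cite{KMW}.

\paragraph{Adversarial robustness.}
Besides \cite{HZ}, the robustness of interpolation with fixed features is studied in \cite{Doh,BKM}, and for the NTK in fixed dimension in \cite{Hou}. Laws of robustness \cite{BS,Shm} bound the Lipschitz constant of an interpolator in terms of its size, and become vacuous as the width grows. Lower bounds for all interpolators \cite{PS,PY} need a noisy training point within reach of the adversary, which does not happen here.

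Compared with these works, our result (i) concerns learned features with no limit on the width; (ii) allows polynomially more samples than dimensions; (iii) bounds the risk at fresh test points, in a regime where robust interpolators exist.

\section{Preliminaries}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\ell=\log d$. Both $A\lesssim B$ and $A=\tO(B)$ mean $|A|\le C\ell^CB$. The constants $c,C>0$ may change from line to line and depend only on quantities declared fixed. A quantity is \emph{negligible} if it is $O(d^{-D})$ for every $D$. An event holds \emph{with high probability} if its probability tends to one, and \emph{with overwhelming probability} if its complement has negligible probability. All $L^2$ norms refer to the standard Gaussian measure.

\subsection{Two-layer networks and weight decay}

A \emph{network} is a function
\[
f(x)=f(0)+\int\big[(w\cdot x-b)_+-(-b)_+\big]\,d\nu(w,b),
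\]
where $\nu$ is a finite signed measure on $S^{d-1}\times\R$. Its norm $\|f\|$ is the infimum of the total variation of such $\nu$. In particular, $f$ is $\|f\|$-Lipschitz. Put
\[
\err(f)^2=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .
\]
An \emph{interpolator} is a network with $\err(f)=0$. We study interpolators of small norm, and minimizers of
\begin{equation}\label{eq:wd}
\tfrac12\err(f)^2+\lambda\|f\|,\qquad\lambda>0 .
\end{equation}
This includes finite networks $b_0+\sum_ju_j(\theta_j\cdot x-b_j)_+$ with the usual penalty $\frac12\sum_j(u_j^2+|\theta_j|^2)$. Indeed, by homogeneity and Carath\'eodory's theorem, the least penalty and the least norm compatible with given values at $x_1,\dots,x_n$ agree at every width above $n$.

\subsection{Performance measures}

For a fresh input $x$ and the ground truth $f^*$, we use the risks of \cite{HZ}, conditionally on the training set:
\[
\std(f)=\E_x(f(x)-f^*(x))^2,\qquad \adv(f)=\E_x\sup_{|\delta|\le\alpha}(f(x+\delta)-f^*(x))^2 .
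\]
Our lower bounds hold even for a weaker adversary, confined to a cube inside the ball. Define
\begin{equation}\label{eq:osc}
\osc(f)=\E_x\sup_{|\delta|_\infty\le\alpha/\sqrt d}|f(x+\delta)-f(x)|,\qquad\text{so that}\qquad\adv(f)\ge\tfrac14\osc(f)^2 .
\end{equation}

\subsection{Data assumptions and ground state energies}

\begin{condition}\label{cond}
Fix an integer $k\ge2$, numbers $\kappa\in(k-1,k)$ and $\sigma>0$, and positive weights $\pi_1,\dots,\pi_J$ with sum one. Let $d\to\infty$ with $\log n/\log d\to\kappa$. The samples are i.i.d., and:
\begin{enumerate}
\item $x_i=\bar x_{s_i}+z_i/\sqrt d$, where $s_i\sim\pi$, $z_i\sim N(0,I_d)$, and the centers satisfy $|\bar x_s|\le1$;
\item $y_i=f^*(x_i)+\sigma\eps_i$, where $\eps_i\sim N(0,1)$, and $s_i,z_i,\eps_i$ are independent;
\item $f^*$ is a network with $\|f^*\|=o(\sqrt n)$.
\end{enumerate}
\end{condition}

Inputs have length of order one, so $\alpha$ is the relative size of the attack. An example is two equally likely clusters at $\pm\bar x$, with $|\bar x|=1$ and $f^*(x)=\bar x\cdot x$. This target has variance about one, and $\adv(f^*)=\alpha^2$.

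Let $h_j$ be the orthonormal Hermite polynomials. For $j\ge2$, let $\psi_{b,j}$ be the function $(t-b)_+$ with its Hermite components of degree below $j$ removed. For unit vectors $w,w'$ we have $\E\,\psi_{b,j}(w\cdot z)\psi_{b,j}(w'\cdot z)=\xi_{b,j}(w\cdot w')$, where $\xi_{b,j}(0)=\xi'_{b,j}(0)=0$. Two integrations by parts give
\[
\xi''_{b,j}(t)=\eta_{b,j}(t):=\sum_{i\ge j-2}u_i(b)^2t^i,\qquad u_i(b):=(2\pi)^{-1/2}e^{-b^2/2}h_i(b).
\]
For an integrable $\eta\ge0$ on $[0,1]$, set
\[
\cP(\eta)=\inf_\varphi\frac12\int_0^1\Big(\eta\varphi+\frac1\varphi\Big),
\]
where $\varphi\ge0$ ranges over continuous, concave, non-increasing functions. This is the ground state energy of a spherical spin glass (Lemma~\ref{lem:JT}). Our two constants are
\[
\rk=\sup_{b\in\R^J}\cP\Big(\sum_s\pi_s\eta_{b_s,k+1}\Big),\qquad
\ak=\begin{cases}(2\pi)^{-1/2},&k=2,\\ \sup_{b\in\R}\cP(\eta_{b,k}),&k\ge3.\end{cases}
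\]

\begin{lemma}\label{lem:gap}
For every $k\ge2$ there is $c_k>0$, depending only on $k$, with $(1+c_k)\rk<\ak$. One can take $c_2=0.32$.
\end{lemma}

\section{Main results for two-layer networks}

\subsection{Adversarial vulnerability of min-norm networks}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond} and fix $\gamma\in(0,1)$. With high probability the following hold.
\begin{enumerate}
\item Some interpolator has norm at most $(1+\gamma)\sigma\sqrt n/\ak$.
\item Every interpolator $f$ with $\|f\|\le(1-\gamma)\sigma\sqrt n/\rk$ satisfies
\begin{equation}\label{eq:main}
\frac{\adv(f)}{\alpha^2}\ \ge\ \frac{\osc(f)^2}{4\alpha^2}\ \ge\ \frac{\sigma^2}{(\log d)^C}\cdot\frac{n}{d^{k-1}}\qquad\text{for all }\alpha\in(0,1].
\end{equation}
\item For every such $f$ and every $\alpha\in[\ell/\sqrt d,1]$, there is a cluster in which a fraction $1-o(1)$ of the points $x$ admit a perturbation $|\delta|\le\alpha$ with
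\[
|f(x+\delta)-f^*(x)|\ge\sigma\alpha\,(\log d)^{-C}\sqrt{n/d^{k-1}} .
\]
\end{enumerate}
In particular, the conclusions of 2 and 3 hold for every interpolator whose norm is at most $1+c_k$ times the minimum.
\end{theorem}

The right side of \eqref{eq:main} is $d^{\kappa-\lfloor\kappa\rfloor-o(1)}$. The adversarial risk therefore diverges at $\alpha=d^{-\beta}$ for every $0\le\beta<(\kappa-\lfloor\kappa\rfloor)/2$. The next result shows that this can happen while the overfitting is benign, and that interpolation alone does not force it.

\begin{theorem}\label{thm:exist}
Assume Condition~\ref{cond}, let $f^*$ be $1$-Lipschitz, and fix $\gamma>0$. With high probability there are interpolators $f_0$ and $f_1$ such that
\begin{align*}
\|f_0\|&\le(1+\gamma)\sigma\sqrt n/\ak, & \std(f_0)&\le d^{-c},\\
\|f_1\|&\lesssim\sqrt n, & \adv(f_1)&\lesssim\alpha^2+1/n\quad\text{for all }\alpha\in[0,1].
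\end{align*}
If $k=2$, then also $\adv(f_0)\lesssim\alpha^2n/d$ for all $\alpha\in[d^{-1/2},1]$.
\end{theorem}

For small $\gamma$, Theorem~\ref{thm:main} applies to $f_0$. Hence $\std(f_0)\to0$ and $\adv(f_0)/\alpha^2\to\infty$. When $k=2$, it also follows that \eqref{eq:main} is sharp up to logarithms.

\begin{remark}
Hao and Zhang ask about budgets in other norms, such as $\ell_1$. The cube in \eqref{eq:osc} lies in the $\ell_q$ ball of radius $\alpha d^{1/q-1/2}$. So \eqref{eq:main} holds for these attacks too, for all $1\le q\le\infty$.
\end{remark}

\subsection{Trade-off under weight decay}

\begin{theorem}\label{thm:wd}
Assume Condition~\ref{cond} and fix $\gamma\in(0,1)$. With high probability, for all $\lambda>0$ simultaneously, every global minimizer $f$ of \eqref{eq:wd} satisfies $\err(f)>(1-\gamma)\sigma$ or \eqref{eq:main}.
\end{theorem}

The ground truth has training error $(1+o(1))\sigma$. Weight decay can therefore give a robust network only by preventing overfitting altogether.

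\section{Outline of the argument}

By scaling, we take $\sigma=1$ from now on.

\subsection{Technical theorems}

\begin{theorem}\label{thm:ineq}
Assume Condition~\ref{cond}. With high probability, for every network $f$ and every $\alpha\in(0,1]$,
\[
1-\err(f)\le(\rk+o(1))\frac{\|f\|}{\sqrt n}+\ell^C\sqrt{\frac{d^{k-1}}n}\;\frac{\osc(f)}\alpha+o(1),
\]
where the $o(1)$ terms do not depend on $f$ or $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:fit}
Assume Condition~\ref{cond} and fix $0<a<\ak$. With high probability there are networks $q_0,q_1$ with $q_0(x_i)=q_1(x_i)=\eps_i$ for all $i$, such that for all $\alpha\in[0,1]$,
\[
\|q_0\|\le\frac{\sqrt n}a,\qquad\E_xq_0(x)^2\le d^{-c},\qquad\|q_1\|\lesssim\sqrt n,\qquad\E_x\sup_{|\delta|\le\alpha}q_1(x+\delta)^2\lesssim\alpha^2+\frac1n .
\]
If $k=2$, then also $\E_x\sup_{|\delta|\le\alpha}q_0(x+\delta)^2\lesssim\alpha^2n/d+n/d^2$.
\end{theorem}

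\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:exist}]
The networks $f_j=f^*+q_j$ give Theorem~\ref{thm:exist} and part 1 of Theorem~\ref{thm:main}. For $f$ as in part 2, Theorem~\ref{thm:ineq} gives
\[
\gamma-o(1)\le\ell^C\sqrt{d^{k-1}/n}\;\osc(f)/\alpha,
\]
which is \eqref{eq:main}.

For part 3, apply this with $\alpha/2$. On some cluster, the supremum in \eqref{eq:osc} has mean at least $D=\alpha\ell^{-C}\sqrt{n/d^{k-1}}$. It is everywhere at most $\alpha\|f\|\le C\alpha\sqrt n$. So it exceeds $D/2$ on a set of values of $z$ with Gaussian measure at least $1/n$. By Gaussian concentration, all but a fraction $o(1)$ of the values of $z$ lie within distance $\ell/2\le\alpha\sqrt d/2$ of this set. For the corresponding $x$, the ball of radius $\alpha$ contains two points at which $f$ differs by at least $D/2$. At one of them, $f$ differs from $f^*(x)$ by at least $D/4$.

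The last assertion follows from part 1 and Lemma~\ref{lem:gap}, with $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wd}]
Fix $a\in(\rk,\ak)$. Let $f$ be a minimizer with $R:=\err(f)\le1-\gamma$. Put $N=a\|f\|/\sqrt n$, $\lambda'=\lambda\sqrt n/a$ and $t=\min(1,\lambda')$. Comparing $f$ with $f^*+(1-t)q_0$ gives
\[
\tfrac12R^2+\lambda'N\le\tfrac12t^2(1+o(1))+\lambda'(1-t+o(1)).
\]
Hence $N\le1-t+(t^2-R^2)/(2\lambda')+o(1)$, uniformly in $\lambda$. If $\lambda'\le1$, the main term is $1-(t^2+R^2)/(2t)\le1-R$. If $\lambda'>1$, it is at most $(1-R^2)/2\le1-R$. Theorem~\ref{thm:ineq} now yields
\[
\ell^C\sqrt{d^{k-1}/n}\;\osc(f)/\alpha\ge(1-R)(1-\rk/a)-o(1)\ge c.\qedhere
\]
\end{proof}

\subsection{Proof sketches for the technical theorems}

\paragraph{The inequality.} A network that fits the noise must correlate with it. Its components of degree above $k$ contribute at most $\|f\|$ times the best correlation of a single truncated neuron, which is at most about $\rk\sqrt n$. The remaining correlation equals the average derivative of $f$ along a vector field built from the training data. This field has a small component along the weight vector of every neuron. After slight smoothing, the average of $f$ along the field is therefore close to a polynomial of degree $\log d$ in the step size. Bernstein's inequality turns its derivative into a change of value at finite distance. Details are in Appendix~\ref{app:ineq}.

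\paragraph{The construction.} For $k\ge3$, we draw neurons from a low-temperature Gibbs measure for their correlation with the noise. We then average over resamplings of a small fraction of the data. Rotation invariance makes the averaged measure so evenly spread that the truncated network nearly vanishes at fresh points. At a training point, only that point's own influence remains, and it is proportional to the label. For $k=2$, we use the extreme eigenspaces of a random matrix instead. Details are in Appendix~\ref{app:fit}.

\section{Conclusion and discussion}

The link between fitted noise and adversarial vulnerability found in \cite{HZ} does not depend on fixed features or on a shortage of parameters. A wide ReLU network can fit noise robustly, but doing so takes strictly larger weights, so minimizing the norm rules it out.

Several questions remain. We treat networks of small norm and global minimizers, and do not analyze training dynamics. We construct benign networks in the vulnerable range of norms, but do not prove that the exact minimizer is benign. Integer $\kappa$ and deeper networks are not covered. Finally, we do not know whether norm $(1+o(1))\sigma\sqrt n/\rk$ already suffices for robust interpolation.

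\appendix

\section{Technical lemmas from prior works}

\begin{lemma}[{\cite[Theorem 1.3 and (1.2.3)]{JT}; see also \cite{CS}}]\label{lem:JT}
Let $\xi$ be a polynomial with non-negative coefficients and $\xi(0)=\xi'(0)=0$. Let $G$ be the centered Gaussian process on $S^{d-1}$ with covariance $\xi(w\cdot w')$. Then $d^{-1/2}\,\E\max G\to\cP(\xi'')$.
\end{lemma}

\begin{lemma}[\cite{Cha05}]\label{lem:SF}
Let $X,Y$ be centered Gaussian vectors in $\R^N$ with $|\E(X_i-X_j)^2-\E(Y_i-Y_j)^2|\le\delta$ for all $i,j$. Then $|\E\max X-\E\max Y|\le\sqrt{\delta\log N}$.
\end{lemma}

\begin{lemma}[\cite{Tropp}]\label{lem:tropp}
Let $S=\sum_iS_i$ be a sum of independent centered $d_1\times d_2$ matrices. Then, in operator norm,
\[
\E\|S\|^2\le C\log(d_1+d_2)\max\big(\|\E SS^T\|,\|\E S^TS\|\big)+C\log^2(d_1+d_2)\,\E\max_i\|S_i\|^2 .
\]
\end{lemma}

We also use Gaussian concentration and hypercontractivity. The latter says that a polynomial of fixed degree $r$ in Gaussian variables exceeds $t$ times its $L^2$ norm with probability at most $C\exp(-ct^{2/r})$.

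With high probability, for all $i\ne j$ and all unit vectors $w$,
\begin{equation}\label{eq:geom}
\frac d2\le|z_i|^2\le2d,\qquad|z_i\cdot z_j|\le\ell\sqrt d,\qquad\sum_i(w\cdot z_i)^2\le Cn,\qquad\sum_{i:\,|w\cdot z_i|>\ell}(w\cdot z_i)^2\le Cd .
\end{equation}
To see the last bound, combine the tail bound for the norm of a Gaussian matrix with a union bound. This gives $\sum_{i\in I}(w\cdot z_i)^2\le C(d+|I|\ell)$ for all $I$ and $w$. For the set in question, $|I|\ell$ is at most $1/\ell$ times the left side.

We put $e_i=\eps_i1\{|\eps_i|\le\ell\}$. With high probability, $e_i=\eps_i$ for all $i$.

\section{Proof for Lemma~\ref{lem:gap}}

The functional $\cP$ is monotone. Replacing $\varphi$ by $\min(\varphi,M)$ and optimizing over $M$ gives
\begin{equation}\label{eq:holder}
0\le\cP(\eta+\tilde\eta)-\cP(\eta)\le\Big(\int_0^1\tilde\eta\Big)^{1/2}\qquad(\eta,\tilde\eta\ge0).
\end{equation}
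The Hermite recursions read $u_j'=-\sqrt{j+1}\,u_{j+1}$ and $u_{j+1}'=\sqrt{j+1}\,u_j-bu_{j+1}$. As in Sonin's classical argument, $(u_j^2+u_{j+1}^2)'=-2bu_{j+1}^2$. Since $u_{j+1}(0)=0$ for even $j$, we obtain
\begin{equation}\label{eq:sonin}
u_j(b)^2+u_{j+1}(b)^2\le u_j(0)^2=\frac1{2\pi}\binom j{j/2}2^{-j}\qquad(j\text{ even}).
\end{equation}
Hence $\eta_{b,j}\le\eta_{0,j}$ on $[0,1)$ for even $j$.

\paragraph{The case $k=2$.} Let $\Phi$ be the normal distribution function. Parseval's identity for $1\{t>b\}$ gives
\[
\int_0^1\eta_{b,3}=\Phi(b)(1-\Phi(b))-u_0(b)^2 .
\]
This is even in $b$, and its derivative $u_0(1-2\Phi+2bu_0)$ is non-positive for $b\ge0$. By \eqref{eq:holder}, $\mathsf r_2^2\le\frac14-\frac1{2\pi}$. Thus $\mathsf a_2/\mathsf r_2\ge(\pi/2-1)^{-1/2}>1.32$.

\paragraph{Even $k\ge4$.} By \eqref{eq:sonin}, for every $b$,
\[
\eta_{b,k+1}\le\eta_{0,k}-D,\qquad D(t)=u_{k-2}(0)^2t^{k-2}(1-t).
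\]
Near-minimizers $\varphi$ for $\eta_{0,k}$ have $\int1/\varphi\le C$. By Cauchy--Schwarz, they satisfy $\int D\varphi\ge(\int\sqrt D)^2/C$. Hence $\rk\le\cP(\eta_{0,k}-D)<\cP(\eta_{0,k})\le\ak$.

\paragraph{Odd $k$.} Here $\rk=\cP(\eta)$ with $\eta=\eta_{0,k+1}=\eta_{0,k}$. We show that a small nonzero bias does better. Mehler's formula gives $\eta_{b,2}(t)=e^{-b^2/(1+t)}/(2\pi\sqrt{1-t^2})$. Subtracting finitely many terms shows that
\[
\eta_{b,k}=\eta+b^2D+O(b^4)\quad\text{in }L^1[0,1]
\]
for some $D$. For even $j$, the recursions give $u_{j-1}(b)^2=ju_j(0)^2b^2+O(b^4)$ and $u_j(b)^2=u_j(0)^2(1-(j+1)b^2)+O(b^4)$. Therefore
\[
D(t)=\sum_{j\ge k-1,\ j\text{ even}}u_j(0)^2\big(jt^{j-1}-(j+1)t^j\big)=\big((1-t)\eta(t)\big)' .
\]
Let $\varphi_b$ be within $b^4$ of optimal for $\eta_{b,k}$. These functions are uniformly bounded for small $b$, because concavity gives $\varphi_b(t)\ge(1-t)\varphi_b(0)$. Thus
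\[
\cP(\eta_{b,k})\ge\cP(\eta)+\frac{b^2}2\int D\varphi_b-O(b^4).
\]
Along some sequence $b\to0$, the $\varphi_b$ converge on $[0,1)$ to an admissible $\varphi$. By Fatou's lemma and \eqref{eq:holder}, $\varphi$ is a minimizer for $\eta$.

This minimizer is not constant. Indeed, $\eta$ is strictly increasing, so the best constant $(\int\eta)^{-1/2}$ is improved by subtracting a small multiple of $t$. Since $(1-t)\eta(t)$ vanishes at both endpoints,
\[
\int D\varphi_b\to\int D\varphi=\int_0^1(1-t)\,\eta(t)\,(-\varphi'(t))\,dt>0 .
\]
So $\ak>\cP(\eta)=\rk$. None of these bounds depends on $J$ or on the weights $\pi_s$. \qed

\section{Correlation of a single neuron with the noise}

Fix $j\in\{k,k+1\}$. Let $g_{b,j}(t)$ be $\psi_{b,j}$ evaluated at the projection of $t$ onto $[-\ell,\ell]$. For $b<0$, we may define $\psi_{b,j}$ from $(b-t)_+$, since the two hinges differ by an affine function. With this choice, the subtracted polynomial has coefficients $O(e^{-b^2/4})$. The following facts therefore hold uniformly in $b$:
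\begin{itemize}
\item $|\psi_{b,j}(t)|\le C(1+|t|)^{j-1}$ and $\|\psi_{b,j}\|_{L^2}\le1$;
\item $g_{b,j}(t)$ is $\tO(1)$, and is $\tO(1)$-Lipschitz in $(t,b)$;
\item $\|\psi_{b,j}-g_{b,j}\|_{L^2}$ is negligible, and so is $\sup|g_{b,j}|$ when $|b|\ge\ell$.
\end{itemize}
Throughout the appendices, $\tau=\ell^2\sqrt{d/n}$.

\begin{lemma}\label{lem:gs}
For fixed $b\in\R$, we have $\E\max_w\sum_ie_ig_{b,k}(w\cdot z_i)=(\cP(\eta_{b,k})+o(1))\sqrt{nd}$. Moreover, with high probability,
\[
\sup_{|w|=1,\ b\in\R^J}\Big|\sum_i\eps_i\,\psi_{b_{s_i},k+1}(w\cdot z_i)\Big|\le(\rk+o(1))\sqrt{nd} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Gaussian processes.} Regard $d^{-1/2}\E\max G$ as a function of the power series $\eta=\xi''$. For series with non-negative coefficients, it satisfies \eqref{eq:holder}. The lower bound is Jensen's inequality, and the upper bound is the Sudakov--Fernique comparison with a linear process. So this function and $\cP$ are H\"older continuous, uniformly in $d$, for the distance $\sum_i|\eta_i-\tilde\eta_i|/(i+1)$ between coefficient sequences.

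By \eqref{eq:sonin}, the $i$-th coefficient of $\sum_s\pi_s\eta_{b_s,j}$ is $O((i+1)^{-1/2})$, uniformly in $b$. This family is therefore totally bounded. Lemma~\ref{lem:JT} thus extends to it, uniformly in $b$.

\emph{Step 2: universality.} Let $T$ be a product of $n^{-2}$-nets of $S^{d-1}$ and of $[-\ell,\ell]^J$, with $\log|T|=O(d\ell)$. Define $X_i\in\R^T$ by $X_i(w,b)=e_ig_{b_{s_i},j}(w\cdot z_i)$. Restricting the supremum of $\sum_iX_i$ to $T$ changes it by $o(1)$.

The function $\Psi(X)=\tau^{-1}\log\sum_{t\in T}e^{\tau X(t)}$ is within $O(d\ell/\tau)=o(\sqrt{nd})$ of $\max X$. Its third derivative along a vector $v$ is at most $C\tau^2|v|_\infty^3$. Following Lindeberg, let $S_m=2^{-m/2}\sum_{i\le n2^m}X_i$, using independent copies. We pass from $S_m$ to $S_{m+1}$ by replacing each summand by two, which preserves its first two moments. Hence
\[
|\E\Psi(S_m)-\E\Psi(S_{m+1})|\lesssim n\tau^22^{-m/2}.
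\]
These errors sum to $\tO(d)=o(\sqrt{nd})$. As $m\to\infty$, the central limit theorem gives $\E\Psi(S_m)\to\E\Psi(\sqrt n\,G)$, where $G$ is Gaussian with the covariance of $X_1$.

For each $b$, the covariance of $G(\cdot,b)$ differs negligibly from $\sum_s\pi_s\xi_{b_s,j}(w\cdot w')$. Step 1, Lemma~\ref{lem:SF} and Dudley's bound for the discretization error give, uniformly in $b$,
\[
\E\max_wG(w,b)=\Big(\cP\Big(\sum_s\pi_s\eta_{b_s,j}\Big)+o(1)\Big)\sqrt d .
\]
The same argument with a single bias proves the first claim.

\emph{Step 3: the uniform bound.} Take $j=k+1$. By Gaussian concentration, maximizing over the polynomially many $b$ adds $O(\sqrt\ell)$ to the last display. By bounded differences, $\max_T\sum_iX_i$ is within $\tO(\sqrt n)$ of its mean with high probability. By the last bound in \eqref{eq:geom}, replacing $g$ by $\psi$ costs at most
\[
C\ell\sum_{i:\,|w\cdot z_i|>\ell}|w\cdot z_i|^k\le C\ell d^{k/2}=o(\sqrt{nd}),
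\]
because $\kappa>k-1$. The symmetry of the noise handles the absolute value.
\end{proof}

\section{Proof for Theorem~\ref{thm:ineq}}\label{app:ineq}

Let $H_r(z)$ be the symmetric tensor with $\langle H_r(z),w^{\otimes r}\rangle=h_r(w\cdot z)$ for unit $w$. The map $M\mapsto\langle M,H_r\rangle$ is an isometry from symmetric $r$-tensors onto the $r$-th Wiener chaos. Write $M[w]$ for the contraction of one index with $w$. Then $w\cdot\nabla\langle M,H_r\rangle=\sqrt r\,\langle M[w],H_{r-1}\rangle$.

\paragraph{Step 1: splitting the correlation.} Let $\eps^\circ$ be $\eps$ with its empirical mean removed within each cluster. Given the $s_i$ and $z_i$, the reflection $\eps'=2\eps^\circ-\eps$ has the same law as $\eps$. Since $\eps^\circ=(\eps+\eps')/2$, every high-probability bound on a seminorm of $\eps$ holds for $\eps^\circ$ too.

We have $\eps^\circ\cdot\eps=|\eps^\circ|^2=(1+o(1))n$ with high probability. By the Poincar\'e inequality within each cluster, $\sum_i\eps_i^\circ f^*(x_i)$ has second moment at most $n\|f^*\|^2/d=o(n^2)$. We may assume $\err(f)\le1$. Cauchy--Schwarz then gives
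\begin{equation}\label{eq:corr}
\frac1n\sum_i\eps_i^\circ f(x_i)\ge1-\err(f)-o(1).
\end{equation}

Put $F_s(z)=f(\bar x_s+z/\sqrt d)$. A neuron $(w,b)$ of $f$ becomes a neuron of $F_s$ with weight $d^{-1/2}$ and bias $b_s=\sqrt d(b-w\cdot\bar x_s)$. Let $\langle M_{s,r},H_r\rangle$ be the component of $F_s$ of degree $r$. The constant components do not contribute to \eqref{eq:corr}, and Lemma~\ref{lem:gs} controls the degrees above $k$. Hence
\begin{equation}\label{eq:split}
\sum_i\eps_i^\circ f(x_i)\le(\rk+o(1))\sqrt n\,\|f\|+\sum_s\Gamma_s,
\end{equation}
where
\[
\Gamma_s=\sum_{r=1}^k\langle M_{s,r},T_{s,r}\rangle,\qquad T_{s,r}=\sum_{i:\,s_i=s}\eps_i^\circ H_r(z_i).
\]

\paragraph{Step 2: the attack direction.} Let $A$ be $H_r(z)$ flattened into a $d\times d^{r-1}$ matrix. The isometry gives $\|\E AA^T\|\le d^{r-1}$ and $\|\E A^TA\|\le d$. Hypercontractivity gives $\E\max_i|\eps_iH_r(z_i)|^2\lesssim d^r$. By Lemma~\ref{lem:tropp}, with high probability,
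\[
\sup_{|w|=1}|T_{s,r}[w]|\le B:=\ell^C\sqrt{nd^{k-1}}\qquad\text{for all $s$ and }1\le r\le k .
\]
The rest of the proof is deterministic given these events. Fix $s$ and drop it from the notation. Put $\theta=\alpha/(3\ell)$, $\rho=\sqrt{1-\theta^2}$ and
\[
v(z)=\frac1{B\ell^k}\,\nabla\sum_{r=1}^k\frac{\langle T_r,H_r(z)\rangle}{r\rho^r}.
\]
For each unit $w$, the function $w\cdot v(z)$ is a polynomial of degree below $k$ with $L^2$ norm $O(\ell^{-k})$. Hence $|w\cdot v(z)|\le1$ with overwhelming probability over $z$, uniformly in $w$.

Let $u$ be an independent standard Gaussian vector. For $|t|\le1$, define
\[
Z_t=\rho\,(z+t\theta v(z))+\theta u,\qquad q(t)=\E\,[F(Z_t)-F(z)].
\]
With overwhelming probability, $|Z_t-z|_\infty\le\theta^2\ell+\theta+\theta\ell\le\alpha$. Off this event we use the Lipschitz bound on $F$ and Cauchy--Schwarz. With $\iota$ denoting a negligible quantity, this gives
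\begin{equation}\label{eq:q}
|q(t)|\le\osc(f)/\pi_s+\iota\,\theta\|f\| .
\end{equation}
The function $\tilde F(z)=\E_uF(\rho z+\theta u)$ has Hermite tensors $\rho^rM_r$, and $q(t)=\E[\tilde F(z+t\theta v(z))-\tilde F(z)]$. Gaussian integration by parts gives
\[
q'(0)=\theta\,\E\,\nabla\tilde F\cdot v=\frac{\theta\,\Gamma_s}{B\ell^k}.
\]

\paragraph{Step 3: from the derivative to a finite step.} A neuron of $\tilde F$ has the form $S(w\cdot z)$ with $S(y)=\E(\rho y+\theta u_1-b)_+$. Integration by parts gives $|S^{(m)}|\le\theta^{1-m}\sqrt{(m-1)!}$. Take $m=\lceil\ell\rceil$.

On the event $|w\cdot v(z)|\le1$, the function $t\mapsto S(w\cdot z+t\theta\,w\cdot v)-S(w\cdot z)$ differs on $[-1,1]$ from its Taylor polynomial of degree $m-1$ by at most $\theta/\sqrt{m!}\le\iota\theta$. Since $|S'|\le1$, the complementary event contributes at most $\iota\theta$ to the expectation of this function and of its derivative at zero.

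Integrating over $z$ and over the neurons, we obtain a polynomial $Q$ of degree below $m$ with
\[
\sup_{[-1,1]}|q-Q|+|q'(0)-Q'(0)|\le\iota\,\theta\|f\| .
\]
Bernstein's inequality gives $|Q'(0)|\le m\sup_{[-1,1]}|Q|$. Together with \eqref{eq:q}, it yields
\[
|\Gamma_s|\lesssim\sqrt{nd^{k-1}}\;\osc(f)/\alpha+\iota\|f\| .
\]
Substituting into \eqref{eq:split} and using \eqref{eq:corr} proves the theorem. \qed

\section{Proof for Theorem~\ref{thm:fit}}\label{app:fit}

Let $\Pi$ project onto a subspace of dimension $d-J$ orthogonal to all centers. Then $\sqrt d\,\Pi x$ is standard Gaussian, and $x\mapsto F(\sqrt d\,\Pi x)$ has norm at most $\sqrt d\,\|F\|$. After renaming $d-J$ as $d$, it suffices to work with the points $z_i$.

The second part of Lemma~\ref{lem:resid} below, with $y=\eps$, gives $q_1$. For $q_0$, given any fixed $a<\ak$, we must construct with high probability a network $F$ such that
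\begin{equation}\label{eq:goal}
F(z_i)=e_i\ \text{ for all }i,\qquad\|F\|\le a^{-1}\sqrt{n/d},\qquad\|F\|_{L^2}\le d^{-c}.
\end{equation}

\subsection{The case $k=2$}

Put $t_i=e_i/\sqrt{nd}$, $W=\sum_it_iz_iz_i^T$, $W_i=W-t_iz_iz_i^T$ and $m_j=\tr(W^j)/d$. By Lemma~\ref{lem:tropp}, $W$ and all $W_i$ have operator norm $\tO(1)$ with high probability. As $z_i$ is independent of $W_i$, hypercontractivity gives, for each fixed $j$ and all $i$,
\[
z_i^TW_i^jz_i=\tr W_i^j+\tO(\sqrt d)=dm_j+\tO(\sqrt d).
\]
Expanding $(W_i+t_iz_iz_i^T)^j$ according to the number of rank-one factors, we find
\begin{equation}\label{eq:quad}
\frac{z_i^TW^jz_i}d=m_j+\sqrt{\frac dn}\,e_i\sum_{l=0}^{j-1}m_lm_{j-1-l}+\tO\Big(d^{-1/2}+\frac dn\Big).
\end{equation}
Since $1<\kappa<2$, the error is $O(d^{-c}\sqrt{d/n})$. Multiplying by $t_i$ and summing over $i$ gives
\[
m_{j+1}=\sum_{l=0}^{j-1}m_lm_{j-1-l}+O(d^{-c}).
\]
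This is the Catalan recursion. So, as in \cite{BY}, $m_j=\E Y^j+O(d^{-c})$, where $Y$ has the semicircle law on $[-2,2]$.

Fix a large integer $p$, and let $Q(t)=(2+t)^{2p}$ and $\beta=\E\,YQ(Y)/\E\,Q(Y)$. Then $\beta\to2$ as $p\to\infty$. The matrices $\Sigma_\pm=Q(\pm W)/\tr Q(\pm W)$ are positive semidefinite, with trace one and operator norm $\tO(1/d)$. By \eqref{eq:quad},
\[
z_i^T\Sigma_\pm z_i=1\pm\sqrt{d/n}\,\big(\beta e_i+O(d^{-c})\big).
\]
For $w\sim N(0,\Sigma_\pm)$, we have $\E(w\cdot z)_+=(z^T\Sigma_\pm z/2\pi)^{1/2}$ and $\E|w|\le1$. Hence
\[
F_1(z)=\beta^{-1}\sqrt{n/d}\,\Big(\sqrt{z^T\Sigma_+z}-\sqrt{z^T\Sigma_-z}\Big)
\]
is a network with $\|F_1\|\le(2/\beta)\sqrt{2\pi n/d}$ and $F_1(z_i)=e_i+O(d^{-c})$. Its Lipschitz constant is $\tO(\sqrt n/d)$. So is its $L^2$ norm, because $|\sqrt y-1|\le|y-1|$.

The second part of Lemma~\ref{lem:resid} fits the residual with norm $o(\sqrt{n/d})$. This proves \eqref{eq:goal} for large $p$. The same lemma and the two bounds on $F_1$ give the additional claim for $k=2$.

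\subsection{The case $k\ge3$}

Fix $b$ with $\cP(\eta_{b,k})>a$, and write $\psi=\psi_{b,k}$ and $g=g_{b,k}$. Let $\omega_i=(z_i,e_i)$. Let $G_\omega$ be the probability measure on $S^{d-1}$ with density proportional to $e^{\tau H(w)}$, where
\[
H(w)=\sum_ie_i\,g(w\cdot z_i).
\]
For a function $U$ of $\omega$, let $\mathsf TU$ be its expectation after each $\omega_i$ is independently replaced by a fresh copy with probability $1/\ell$. Put $\rho=1-1/\ell$ and
\[
\Delta=d^{1-k/2}+d^2/n\le d^{-c}.
\]

\begin{lemma}\label{lem:chaos}
Fix an integer $r\ge0$. Let $u(w,w')$ take values in a Hilbert space, with
\[
|\langle u(w,w'),u(v,v')\rangle|\le|w\cdot v|^r
\]
for all unit vectors. Put $U(\omega)=\iint u\,dG_\omega\,dG_\omega$. Then $\E\|\mathsf TU-\E U\|^2\lesssim d^{-r/2}\Delta$. The same holds with one sample deleted.
\end{lemma}

\begin{proof}
In the Hoeffding decomposition $U=\sum_{S\subseteq[n]}U_S$, we have
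\[
\E\|\mathsf TU-\E U\|^2=\sum_{s\ge1}\rho^{2s}\binom ns\E\|U_{[s]}\|^2 .
\]
Since $\|U\|\le1$, the levels above $s_0=\lceil\ell^3\rceil$ contribute negligibly.

Fix $s\le s_0$. Let $\langle\cdot\rangle_0$ denote the average over independent replicas from the Gibbs measure of the samples $i>s$. Let $\E_0$ be the expectation over those samples, and $\E_i$ the expectation over $\omega_i$. With $t_i=\tau e_i$ and $W(w)=\exp\sum_{i\le s}t_ig(w\cdot z_i)$,
\[
U_{[s]}=\prod_{i\le s}(1-\E_i)\,V,\qquad V=\E_0\frac{\langle u(w,w')W(w)W(w')\rangle_0}{\langle W\rangle_0^2}.
\]
Let $L=\tO(1)$ be an upper bound for $1$, $|e_i|$ and $|g|$. Expand $\langle W\rangle_0^{-2}$ in powers of $\langle W-1\rangle_0$, and expand the exponentials. The series converges absolutely, since $\tau L^2\le1/(2s_0)$. For a multi-index $m$ with $|m|=\sum_im_i$, the coefficient of $\prod_it_i^{m_i}$ is a linear combination of terms
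\[
X(z_1,\dots,z_s)=\E_0\Big\langle u(w,w')\prod_{i\le s}\prod_{l\le m_i}g(w_{i,l}\cdot z_i)\Big\rangle_0,
\]
where the $w_{i,l}$ are replicas, not necessarily distinct. The absolute values of the coefficients in this combination sum to at most the corresponding Taylor coefficient of $e^{2\sum t_i}/(2-e^{\sum t_i})^2$. Evaluating that function at $t_i=1/(2s)$ bounds the sum by $25(2s)^{|m|}$.

To bound $\E_z\|X\|^2$, write it as an expectation over two independent families of replicas. The expectation over $z$ factors over $i$.
\begin{itemize}
\item If $m_i\ge2$, the $i$-th factor is at most $L^{2m_i}$ in absolute value.
\item If $m_i=1$, it is within a negligible error of $\xi_{b,k}(R_i)$, where $R_i$ is the inner product of one replica from each family. So it is at most $(|R_i|+d^{-1/2})^k$ in absolute value.
\item The inner product of the two values of $u$ is bounded by $|R_0|^r$, for another such inner product $R_0$.
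\end{itemize}
Under $\E_0\langle\cdot\rangle_0$, each replica is uniform on the sphere, by rotation invariance. So each $R_i$ has the law of a coordinate of a uniform unit vector, whose $L^p$ norm is at most $\sqrt{p/d}$. Put $\zeta=2\sqrt{(r+ks_0)/d}=\tO(d^{-1/2})$. H\"older's inequality gives
\[
\E_z\|X\|^2\le L^{2|m|}\,\zeta^{\,r+k\,\#\{i:\,m_i=1\}} .
\]
The operator $\prod_i(1-\E_i)$ is an orthogonal projection, and it annihilates the terms with some $m_i=0$. With $\beta=2s_0L^2\tau=\tO(\sqrt{d/n})$, summing over the remaining $m$ gives
\[
\big(\E\|U_{[s]}\|^2\big)^{1/2}\le25\,\zeta^{r/2}\big(\beta\zeta^{k/2}+2\beta^2\big)^s .
\]
Finally, $\binom ns\le n^s$ and $n(\beta\zeta^{k/2}+2\beta^2)^2\lesssim\Delta$. The sum over $1\le s\le s_0$ is therefore dominated by a geometric series with sum $\tO(d^{-r/2}\Delta)$.
\end{proof}

Define the probability measures $\mu^+=\mathsf TG_\omega$ and $\mu^-$, where $\mu^-$ is built in the same way from the labels $-e_i$. Put
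\[
\nu=\tfrac12(\mu^+-\mu^-),\qquad M_r=\int w^{\otimes r}\,d\nu .
\]
A superscript $(i)$ means that sample $i$ is deleted. Since $\E\mu^+=\E\mu^-$, Lemma~\ref{lem:chaos} gives
\begin{equation}\label{eq:mom}
\E|M_r|^2\lesssim d^{-r/2}\Delta,\qquad\E\,\E_z\Big(\int h(w\cdot z)\,d\nu\Big)^2\lesssim d^{-r/2}\Delta .
\end{equation}
Here $h$ is any function with $\|h\|_{L^2}\le1$ and no Hermite components of degree below $r$. The same bounds hold for $\nu^{(i)}$. Also, $\mu^\pm$ has density $1+\tO(\tau)$ with respect to $\mu^{\pm,(i)}$, because this is true of each Gibbs measure in the average. In particular, $|M_r-M_r^{(i)}|\lesssim\tau$.

\paragraph{Step 1: the influence of a sample.} Expand the Gibbs weight of sample $i$ to first order. Under $\mathsf T$, this sample is kept with probability $\rho$. Otherwise its label is replaced by an independent centered one. Hence
\begin{equation}\label{eq:cavity}
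\int g(w\cdot z_i)\,d\nu=\int g(w\cdot z_i)\,d\nu^{(i)}+\rho\tau e_iv_i+\tO(\tau^2).
\end{equation}
Here $v_i=\tO(1)$ is the variance of $g(w\cdot z_i)$ under the Gibbs measure of the other samples, averaged over their resampling and over the two signs.

Let $\bar v(z)=\E[v_i\mid z_i=z]$ and $v=\E v_i$. Apply Lemma~\ref{lem:chaos} with $r=0$ to the $L^2$-valued function $u(w,w')(z)=(g(w\cdot z)-g(w'\cdot z))^2/(4L^2)$. This gives $\E(v_i-\bar v(z_i))^2\lesssim\Delta$. By rotation invariance, $\bar v$ depends only on $|z|$. Its derivative in $|z|$ is $\tO(d^{-1/2})$, since each replica is marginally uniform. Therefore $\E(v_i-v)^2\le d^{-c}$.

The same expansion without resampling gives
\[
\E\int H\,dG_\omega=n\tau v\,\E e_1^2+\tO(n\tau^2).
\]
On the other hand, $H$ is $\tO(n)$-Lipschitz, and a cap of radius $1/n$ has uniform measure at least $e^{-Cd\ell}$. Hence
\[
\int H\,dG_\omega\ge\frac1\tau\log\int e^{\tau H}dw\ge\max H-\tO(1)-\frac{Cd\ell}\tau=\max H-o(\sqrt{nd}).
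\]
By Lemma~\ref{lem:gs}, $\tau v\ge(\cP(\eta_{b,k})-o(1))\sqrt{d/n}$. Thus $1/v\lesssim1$ and
\[
A:=\frac1{\rho\tau v}\le\frac{1+o(1)}{\cP(\eta_{b,k})}\sqrt{\frac nd}.
\]

\paragraph{Step 2: an approximate fit.} Let $F_1(z)=A\int\psi(w\cdot z)\,d\nu$. By \eqref{eq:mom},
\begin{equation}\label{eq:L2}
\E\|F_1\|_{L^2}^2\lesssim\frac nd\,d^{-k/2}\Delta=\frac n{d^k}+d^{1-k/2}\le d^{-c},
\end{equation}
and likewise for $F_1^{(i)}=A\int\psi(w\cdot z)\,d\nu^{(i)}$.

The point $z_i$ is independent of $\mu^{\pm,(i)}$, and $\mu^\pm\le2\mu^{\pm,(i)}$. So replacing $g$ by $\psi$ in the two integrals of \eqref{eq:cavity} causes an error with negligible second moment. Up to such an error,
\[
F_1(z_i)=F_1^{(i)}(z_i)+e_iv_i/v+\tO(\tau).
\]
Hence $\sum_i(F_1(z_i)-e_i)^2\le d^{-c}n$ with high probability.

We also need $\max_i|F_1(z_i)|\lesssim1$. Split $F_1^{(i)}$ at Hermite degree $4k$. By \eqref{eq:mom}, the higher part has second moment $\tO(nd^{-2k-1})=o(1/n)$ at $z_i$. So with high probability it is bounded by $1$ for all $i$. The lower part is a polynomial of bounded degree that is independent of $z_i$. With high probability, for all $i$, its $L^2$ norm is at most
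\[
A\sum_{r=k}^{4k}|M_r^{(i)}|\lesssim A\tau+A\sum_{r=k}^{4k}|M_r|\lesssim1 .
\]
Hypercontractivity and a union bound over $i$ give the claim.

\paragraph{Step 3: removing the low degrees.} The network $F_2(z)=A\int(w\cdot z-b)_+\,d\nu$ has norm at most $A$. Since $\nu$ has total mass zero,
\[
F_2(z)=F_1(z)+A\sum_{r=1}^{k-1}p_r\langle M_r,z^{\otimes r}\rangle
\]
with fixed coefficients $p_r$. Gaussian concentration in $z_i$ gives, with high probability and for all $i$,
\[
|M_r[z_i]|\le|M_r^{(i)}[z_i]|+\tO(\tau)\sum_\pm\int|w\cdot z_i|\,d\mu^{\pm,(i)}\lesssim|M_r|+\tau .
\]
By \eqref{eq:mom} and Markov's inequality, we may apply Lemma~\ref{lem:poly} below to $M_r$, with $B^2\lesssim d^{-r/2}\Delta+d/n$ and with all $z_i$ in the set $K$. For $r\le k-1$, the resulting network $Q_r$ satisfies
\[
\|Q_r\|^2\lesssim d^{r-1}B^2\lesssim d^{-1/2}+\frac{d^{(k+1)/2}}n+\frac{d^{k-1}}n\le d^{-c},
\]
since $k\ge3$ and $\kappa>k-1$. Thus $F_3=F_2-A\sum_rp_rQ_r$ is a network of norm at most $(1+o(1))A$. It differs negligibly from $F_1$, both at the points $z_i$ and in $L^2$.

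The residual $y_i=e_i-F_3(z_i)$ has $|y|\le d^{-c}\sqrt n$ and $|y|_\infty\lesssim1$. The first part of Lemma~\ref{lem:resid} fits it with norm $o(\sqrt{n/d})$ and $L^2$ norm $\tO(1/n)$. Together with \eqref{eq:L2}, this proves \eqref{eq:goal}. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:poly}
Fix $r\ge1$. Let $M$ be a symmetric $r$-tensor, let $B\ge\ell|M|$, and put
\[
P(z)=\langle M,z^{\otimes r}\rangle,\qquad K=\{z:\ |z|\le3\sqrt d,\ |M[z]|\le B\}.
\]
There is a network $Q$ with $Q(0)=0$ and $\|Q\|\lesssim d^{(r-1)/2}B$, such that $\sup_K|Q-P|$ and $\|Q-P\|_{L^2}$ are negligible multiples of $B$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_{r-1}$ be independent standard Gaussian vectors. Put $a_l=u_l/(\ell^r\sqrt d)$ for $l<r$, and $a_r=M[u_1,\dots,u_{r-1}]/(\ell^rB)$. Then $\E|a_l|\le1$ for all $l$. By polarization,
\[
P(z)=\ell^{r^2}d^{(r-1)/2}B\;\E\prod_{l\le r}(a_l\cdot z)=\frac{\ell^{r^2}d^{(r-1)/2}B}{2^rr!}\;\E\sum_{s\in\{\pm1\}^r}s_1\cdots s_r\Big(\sum_ls_la_l\cdot z\Big)^r .
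\]
Let $\chi$ be the $C^1$ function that equals $t^r$ on $[-r,r]$ and is affine on each side of this interval. It is a one-dimensional network of finite norm. Define $Q$ by replacing the $r$-th power above with $\chi$. The norm bound follows.

For each $z\in K$, hypercontractivity shows that all $|a_l\cdot z|\le1$ with overwhelming probability over the $u_l$. On that event, the integrands defining $P$ and $Q$ agree. Cauchy--Schwarz then gives the bound on $K$. The complement of $K$ has negligible Gaussian measure, and $P$ and $Q$ have $L^4$ norms at most $d^CB$. This gives the $L^2$ bound.
\end{proof}

\begin{lemma}\label{lem:resid}
On the event \eqref{eq:geom}, for large $d$ and every $y\in\R^n$, there are networks $Q_1,Q_2$ that take the value $y_i$ at $z_i$ for all $i$ and satisfy:
\begin{enumerate}
\item $\|Q_1\|\lesssim|y|/\sqrt d+|y|_\infty$ and $\|Q_1\|_{L^2}\le|y|_\infty/n$;
\item $\|Q_2\|\lesssim\sqrt{n/d}\,|y|_\infty$ and, for all $\alpha\in[0,3/2]$,
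\[
\Big\|\sup_{|\delta|\le\alpha\sqrt d}|Q_2(\cdot+\delta)|\Big\|_{L^2}\le(C\alpha+1/n)\,|y|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=10k$, $M=\sum_iy_i|z_i|^{-2m}z_i^{\otimes m}$ and $P(z)=\langle M,z^{\otimes m}\rangle$. For large $d$, we have $n(2\ell/\sqrt d)^{m-1}\le n^{-3}$. Hence $|P(z_i)-y_i|\le n^{-3}|y|_\infty$. For the same reason, the Gram matrices of the normalized tensors $z_i^{\otimes m}$ and $z_i^{\otimes(m-1)}$ have norm at most $2$. It follows that
\[
|M|^2\le Cd^{-m}|y|^2,\qquad|M[z]|^2\le Cd^{-m-1}\sum_iy_i^2(z_i\cdot z)^2 .
\]
Apply Lemma~\ref{lem:poly} with one of the two values
\[
B_1=C\ell d^{-m/2}\big(|y|+\sqrt d\,|y|_\infty\big),\qquad B_2=C\ell d^{-m/2}\sqrt n\,|y|_\infty .
\]
By \eqref{eq:geom}, the set $K$ contains every $z_i$ in the first case, and the whole ball of radius $3\sqrt d$ in the second. The resulting networks satisfy the stated norm bounds and leave residuals of size at most $2n^{-3}|y|_\infty$.

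Iterating on the residual gives exact interpolation. The later terms sum to a network that vanishes at the origin and has norm $\tO(n^{-5/2}d^{-1/2})|y|_\infty$. They therefore contribute $o(1/n)|y|_\infty$ to the $L^2$ bounds.

It remains to bound $P$. For $|\delta|\le\alpha\sqrt d$, the last bound in \eqref{eq:geom} gives
\[
|P(z+\delta)|\le C|y|_\infty d^{-m}\Big(\sum_i|z_i\cdot z|^m+(\alpha\sqrt d)^m\big(n\ell^m+d^{m/2}\big)\Big).
\]
The right side has $L^2$ norm at most $(C\alpha^m+n^{-2})|y|_\infty$. With $\alpha=0$, this proves part 1. For part 2, note that $z+\delta\in K$ whenever $|z|\le\frac32\sqrt d$. The remaining values of $z$ contribute negligibly.
\end{proof}

\end{document}
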